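# Informative Evaluation Times Break Standard Acquisition in Asynchronous Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian regret bounds for asynchronous optimization treat the Gaussian process fitted to the completed evaluations as the posterior. We ask whether these bounds survive when poor inputs take longer to evaluate than good ones. They do not, even with a correct prior and noise model. We give an RBF problem with $N$ candidates on which the Upper Confidence Bound (UCB) succeeds within $N\log^3N$ evaluations with one worker, yet has large regret after $\exp(N^{1/7})$ evaluations with two. We then determine the cost of protecting the UCB. If an evaluation time carries a fraction $\kappa$ of the information in an observation, the exploration parameter must be of order $\kappa\Psi_n$, where $\Psi_n$ is the maximum information gain. The best worst-case regret is then of order $\Psi_n\sqrt{\kappa/n}$. For a fixed number of workers, our upper and lower bounds agree up to logarithms. Times that depend only on the input and the reported, noisy value cause no such loss.

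## 1 INTRODUCTION

Bayesian optimization (BO) is often run asynchronously, so that a worker receives a new query as soon as it finishes. Riegler, Odgers and Fortuin (2026) argue that this needs no special acquisition rule, because each completed evaluation updates the surrogate before the next query is chosen. In support, they bound the Bayes simple regret of the standard asynchronous UCB.

Their proof follows Kandasamy et al. (2018), who take evaluation times to be independent of the objective and leave other models to future work. In applications, the two are often related. In the Pest Control experiment of Riegler et al., for instance, the evaluation time is the cost, which is part of the objective. To apply the theory to such tasks, one would need the following.

**Hypothesis 1 (The completion order can be ignored).** *If the prior and the noise model are correct, and no result is discarded, then the standard UCB keeps its Bayesian guarantee, whatever determines the evaluation times.*

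This is true with one worker. With two, only a single result is missing at each acquisition, so one might expect a small effect. We show that the effect can accumulate until it hides the optimum. Our contributions are:

- We refute Hypothesis 1 for the RBF kernel and two workers. On the same problem, the Kriging Believer finds the optimum within $N$ evaluations.
- We prove a Bayes regret bound for a widened UCB that allows evaluation times to depend on the objective in any way. To our knowledge, it is the first such bound for asynchronous BO.
- We show that the widening and the resulting regret are both necessary, up to logarithmic factors.

## 2 PRELIMINARIES

**Formal problem statement.** Let $f\sim\mathcal{GP}(m,k)$ on a compact domain $\mathcal X$, with continuous kernel and sample paths. The mean $m$ is known, and is zero unless stated otherwise. Job $j$ evaluates $x_j$ and returns $y_j=f(x_j)+\epsilon_j$, with independent noise $\epsilon_j\sim\mathcal N(0,\eta^2)$. Its evaluation time $\tau_j\in(0,\infty)$ is drawn, using fresh randomness, from a law that depends on $(f,x_j,y_j)$.

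There are $q$ workers. Jobs $1,\dots,q$ start at fixed initial points. Job $j>q$ starts at the $(j-q)$-th completion, with simultaneous completions processed in order of index. Write $\mathcal D_j$ for the data completed by then. The Bayes simple regret is
$$\mathrm{BSR}(n)=\mathbb E\big[\max f-\max_{j\le n}f(x_j)\big].$$

**Surrogate and acquisition.** Let $\mu_{\mathcal D}$ and $\sigma_{\mathcal D}$ be given by the usual GP regression formulas. The standard UCB queries a maximizer of the *score*
$$U_j(x)=\mu_{\mathcal D_j}(x)+\sqrt{\beta_j}\,\sigma_{\mathcal D_j}(x),$$
breaking ties by any fixed rule based on $\mathcal D_j$. The Kriging Believer UCB (Ginsbourger et al., 2010) uses the same mean, but conditions the variance on the busy locations too. The maximum information gain is $\Psi_n=\max\frac12\log\det(I+\eta^{-2}\mathbf K)$, taken over Gram matrices $\mathbf K$ of $n$ points, with repeats allowed.

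Suppose that $|\mathcal X|=N$, that $k(x,x)=1$, and that $\beta_j\ge2\log(Nj^2)$ is non-decreasing. The argument of Riegler et al., with $\mathcal X$ as its grid, gives
$$\mathrm{BSR}(n)\le\frac1n+\sqrt{\frac{2\xi_q\beta_n\Psi_n}{n\log(1+\eta^{-2})}}.\tag{1}$$
Here $\xi_q$ accounts for the pending results, and $\xi_1=1$. The argument uses that $f$ given $\mathcal D_j$ follows the GP formulas. This is valid if $q=1$, or if the law of $\tau_j$ depends on $x_j$ alone.

**Leakage.** We measure how much an evaluation time reveals beyond the reported value. Let $D_2(P\|Q)=\log\mathbb E_P[dP/dQ]$ be the Rényi divergence of order two. For $0\le\kappa<1$, the times have *leakage at most $\kappa$* if their law has the form $p(\cdot\mid x,y,f(x))$ and
$$D_2\big(p(\cdot\mid x,y,v)\,\big\|\,p(\cdot\mid x,y,v')\big)\le\kappa\,\frac{(v-v')^2}{\eta^2}\quad\text{for all }x,y,v,v'.\tag{2}$$
A second observation of $f(x)$ would give equality with $\kappa=1$. By convention, *every* law, with arbitrary dependence on the whole of $f$, has leakage at most $1$. Times that depend only on $(x,y)$ have leakage $0$.

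**Earlier work.** Recent Bayesian bounds for parallel BO also take the GP formulas as the posterior (Sugiura et al., 2026). Takeno and Iwazaki (2026) make the cost of $q$ additive, for a fixed objective and deterministic delays.

In bandit problems, Lancewicki et al. (2021) show that delayed UCB pays an additive price for repeated pulls. They and Schlisselberg et al. (2026) also treat delays that depend on the realized reward, and obtain additive penalties for elimination algorithms. In that literature, dependence on the realized reward is the hard case and dependence on the arm is the easy one. For the Bayesian UCB, we find that dependence on the arm's true value is the harmful case.

Sampling that depends on an unobserved field is known to bias kriging (Diggle et al., 2010), an instance of non-ignorability (Rubin, 1976). The idea of summing many small biases along one direction appears in Hamidi and Bayati (2020), who defeat linear Thompson sampling with a wrong prior or noise law. Lattimore (2023) and Hu and Simchi-Levi (2026) show that specially chosen adaptive designs force wide confidence intervals. In our examples the prior and noise law are correct, and the UCB produces the harmful design by itself.

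## 3 THEORETICAL ANALYSIS

### 3.1 A second worker can hide the optimum

Let a job at $x$ take an exponential time with rate $\lambda(f(x))$, where $\lambda:\mathbb R\to[1,2]$ is any fixed non-decreasing, non-constant function. Worse inputs are thus slower on average, by a margin that can be arbitrarily small.

**Theorem 1 (Informal. Failure of the standard UCB).** *Fix $q\ge2$ and $\lambda$. For arbitrarily large $N$, there are a set of $N$ candidates and a noise level such that, under the zero-mean RBF prior, the UCB with $\beta_j=25\log(Nj)$ satisfies*
$$\mathrm{BSR}(n)\gtrsim\sqrt{\log N}\qquad\text{for all }n\le\exp(N^{1/7}).$$
*With one worker, the same rule has $\mathrm{BSR}(N\log^3N)\to0$.*

*Proof.* See Appendix B, which uses the lemma of Appendix A. ∎

The failure comes from repeated queries, and a rule that avoids them solves the problem.

**Proposition 1 (The Kriging Believer succeeds).** *On the same problem, with the same workers and schedule, the Kriging Believer UCB evaluates the optimum within $N$ queries with probability tending to one.*

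*Proof.* See Appendix B. ∎

### 3.2 A wider confidence bound restores a guarantee

**Theorem 2 (Informal. Regret under informative times).** *Let the times have leakage at most $\kappa\in[0,1]$, and let $n\gtrsim q\Psi_n$. The UCB with $\beta\asymp(q+\kappa\Psi_n)\log n$ satisfies*
$$\mathrm{BSR}(n)\lesssim\eta\sqrt{\frac{(q+\kappa\Psi_n)\,\Psi_n\log n}{n}}.$$

*Proof.* See Appendix C, which also gives the dependence on the domain. ∎

No bound on the evaluation times is needed. For $\kappa=0$ and fixed $q$, we recover the sequential rate. In particular, replacing $\lambda(f(x))$ by $\lambda(y)$ in Section 3.1 makes a logarithmic $\beta$ sufficient again. For $\kappa=1$, we get $\Psi_n/\sqrt n$ up to logarithms, the rate familiar from frequentist analyses of the UCB.

### 3.3 The widening cannot be avoided

**Theorem 3 (Informal. Matching lower bound).** *Fix $q\ge2$ and $\kappa\in(0,1]$. Consider priors with known mean on $O(K)$ points, with $\Psi_n\lesssim K\log n$, and times with leakage at most $\kappa$. Every constant $\beta\lesssim\kappa K$ has an instance on which $\mathrm{BSR}(n)$ stays bounded away from zero. For $n\gtrsim K^2$, every constant $\beta$ has an instance with*
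$$\mathrm{BSR}(n)\gtrsim\eta K\sqrt{\kappa/n}.$$

*Proof.* See Appendix D. ∎

Informative times therefore cost the best-tuned standard UCB a factor of $\sqrt{\kappa\Psi_n}$ over the sequential bound, in the worst case and up to logarithms.

## 4 CONCEPTUAL ARGUMENTS

### 4.1 Slow points are counted twice

Suppose one worker has just started at the maximizer $x$ of the score, while the other runs an old job with rate $\lambda'$. The old job finishes first with probability $\lambda'/(\lambda'+\lambda(f(x)))$. If its result leaves the maximizer in place, then $x$ is queried again.

**Observation 1 (Repeats are selective).** *Standard acquisition repeats slow points more often than fast ones. If slow points tend to be poor, the surrogate gives poor values too much weight.*

Now let $K$ points share a weak common component. Its estimate has a fluctuation of order $\sqrt K$ times a single point's contribution. The bias adds up linearly in $K$, and so eventually exceeds the confidence width. Every candidate that depends strongly on this component then looks hopeless, and is not evaluated.

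Dependence on $y$ behaves differently. A point that is slow because of a low *reported* value was partly unlucky, and its repeat regresses upward by just the amount that the surrogate expects.

### 4.2 A fixed lag removes the bias

The loss belongs to the algorithm and can be avoided. Fix a lag $H\ge q$ and the first $H$ queries. Compute query $j>H$ from exactly the results of jobs $1,\dots,j-H$, waiting for them if necessary. The queries then do not depend on the evaluation times. They are those of the standard UCB with $H$ workers and equal times, so the existing Bayesian bounds apply.

If all times lie in $[t_0,t_1]$, each worker starts at most $\lfloor t_1/t_0\rfloor+1$ jobs in an interval of length $t_1$. Hence the lag $H=q(\lfloor t_1/t_0\rfloor+1)$ never makes a worker wait.

## 5 CONCLUSION

Updating the surrogate at every completion lets evaluation times influence where data are collected. When these times reveal more about the objective than the reported values do, the standard UCB can lose its Bayesian guarantee with only two workers. We have determined the worst-case price of restoring a guarantee by widening the confidence bound.

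Our lower bounds are asymptotic and use constructed finite domains, so they do not contradict the experiments of Riegler et al. For the RBF kernel on a fixed domain, $\Psi_n$ is polylogarithmic, and Theorem 2 shows that a polylogarithmic $\beta$ is safe. We leave open the sharp dependence on $q$, and whether Thompson sampling or the Kriging Believer can fail on other instances.

## References

- Abbasi-Yadkori (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Bogunovic and Krause (2021). Misspecified Gaussian process bandit optimization. *NeurIPS*.
- Diggle, Menezes and Su (2010). Geostatistical inference under preferential sampling. *JRSS C*.
- Ginsbourger, Le Riche and Carraro (2010). Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*.
- Hamidi and Bayati (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
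- Hu and Simchi-Levi (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- Kandasamy, Krishnamurthy, Schneider and Póczos (2018). Parallelised Bayesian optimisation via Thompson sampling. *AISTATS*.
- Lancewicki, Segal, Koren and Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.
- Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Riegler, Odgers and Fortuin (2026). Standard acquisition is sufficient for asynchronous Bayesian optimization. *AISTATS*; arXiv:2603.13501.
- Rubin (1976). Inference and missing data. *Biometrika*.
- Schlisselberg, Zhang and Mansour (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Sugiura, Takeuchi and Takeno (2026). Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.
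- Takeno and Iwazaki (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
- van der Vaart and van Zanten (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*.
- Zhdanov and Kalnishkan (2013). An identity for kernel ridge regression. *Theoretical Computer Science*.

## A The bias of a sweep

**One-factor priors.** Both lower bounds use priors on a finite set of the form
$$f(x)=m(x)+\rho_xZ+s_xg_x,$$
where $Z$ and the $g_x$ are independent standard normals.

The evaluation times in these examples do not depend on the noise. We may therefore attach an independent noise sequence to each point, and use it in order of completion. Let $\bar y_{x,l}$ be the average of the first $l$ observations at $x$, minus $m(x)$. Put $w_x(l)=(s_x^2+\eta^2/l)^{-1}$.

Call $x$ *observed* if its number $l_x$ of completed jobs is positive. With sums over the observed points, define
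$$T=\sum_x\rho_xw_x(l_x)\bar y_{x,l_x},\qquad \Pi=1+\sum_x\rho_x^2w_x(l_x),\qquad\hat Z=T/\Pi.$$
The GP formulas assign $Z$ the mean $\hat Z$ and the variance $1/\Pi$. At an unobserved point, they give
$$\mu(x)=m(x)+\rho_x\hat Z,\qquad\sigma^2(x)=s_x^2+\rho_x^2/\Pi.\tag{3}$$
At an observed point, with $\theta=s_x^2w_x(l_x)\in[0,1]$, they give
$$\mu(x)=m(x)+\theta\bar y_{x,l_x}+(1-\theta)\rho_x\hat Z,\qquad\sigma^2(x)\le\frac{\eta^2k(x,x)}{\eta^2+k(x,x)}.\tag{4}$$

**The sweep.** Fix *decoys* $a_1,\dots,a_K$ with mean zero and parameters $\rho_i,s_i>0$. None of them is an initial point. The *sweep* sends each freed worker to the first unobserved decoy, and starts no further jobs once all decoys are observed.

Let $\nu_i$ be the number of jobs that the sweep starts at $a_i$. Define
$$S_l=\sum_{i\le l}\rho_iw_i(\nu_i)\bar y_{i,\nu_i},\qquad V=\sum_{i\le K}\frac{\rho_i^2}{s_i^2}.$$

**Lemma 1.** *Let $q\ge2$, and let times be exponential with rate $\lambda(f(x))$, where $\lambda:\mathbb R\to[1,2]$ is non-decreasing. Put*
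$$\gamma_i=\mathbb E[g_i\lambda(\rho_iZ+s_ig_i)\mid Z]\ge0,\qquad d_i=\frac{\eta^2\rho_is_i\gamma_i}{16q(s_i^2+\eta^2)^2}.$$
*For $\delta>0$, conditionally on $Z$, with probability at least $1-2V/\delta^2$,*
$$S_l\le|Z|V+\delta-\sum_{i\le l}d_i\qquad\text{for all }0\le l\le K.$$

*Proof.* Let $\mathcal G_{i-1}$ be generated by the following:

- $Z$;
- the values and noise sequences at all non-decoys and at $a_1,\dots,a_{i-1}$;
- the schedule up to the first start at $a_i$ (the whole schedule, for $\mathcal G_K$).

Then $g_i$ is independent of $\mathcal G_{i-1}$, and $\nu_i$ is $\mathcal G_i$-measurable. Condition on $\mathcal G_{i-1}$, and write $\lambda_i=\lambda(f(a_i))$.

When $a_i$ is first started, the other $q-1$ workers are at initial points or earlier decoys. Their remaining times are independent exponentials, independent of $g_i$, with a known total rate $\Lambda\in[q-1,2(q-1)]$. Sort these times as $t_1<\dots<t_{q-1}$, and set $t_0=0$.

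Each of these workers starts a job at $a_i$ exactly when it finishes before the first result from $a_i$ arrives. With fresh unit exponentials $E_h$, this gives
$$\nu_i=1+\#\{1\le l<q:\ t_l<t_h+E_h/\lambda_i\text{ for all }0\le h<l\}.$$
Thus $\nu_i$ is non-increasing in $g_i$, and $\mathbb P(\nu_i=1\mid g_i)=\lambda_i/(\lambda_i+\Lambda)$.

We use twice that $\mathbb E[g\varphi(g)]\ge0$ for a standard normal $g$ and a bounded non-decreasing $\varphi$. Write
$$w_i(\nu_i)=w_i(\max\{\nu_i,2\})-\big(w_i(2)-w_i(1)\big)\mathbf 1\{\nu_i=1\}.$$
The first term is non-increasing in $g_i$, so its product with $g_i$ has non-positive mean. For the second term, the derivative of $v\mapsto v/(v+\Lambda)$ on $[1,2]$ is at least $(q-1)/(2q)^2\ge1/(8q)$. Hence $\mathbb E[g_i\mathbf 1\{\nu_i=1\}]\ge\gamma_i/(8q)$. Since $w_i(2)-w_i(1)\ge\eta^2/(2(s_i^2+\eta^2)^2)$, we obtain
$$\rho_is_i\,\mathbb E[g_iw_i(\nu_i)\mid\mathcal G_{i-1}]\le-d_i.$$

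Let $X_i=\rho_iw_i(\nu_i)(\bar y_{i,\nu_i}-\rho_iZ)$. The noise at $a_i$ is independent of $(\mathcal G_{i-1},g_i,\nu_i)$. Using $w_i\le s_i^{-2}$, we get
$$\mathbb E[X_i\mid\mathcal G_{i-1}]\le-d_i,\qquad\mathbb E[X_i^2\mid\mathcal G_{i-1}]\le2\rho_i^2/s_i^2.$$
Finally, $S_l\le|Z|V+\sum_{i\le l}X_i$. Kolmogorov's maximal inequality for the martingale part of this sum proves the claim. ∎

**From $S_l$ to $T$.** Suppose that $|\bar y_{i,h}|\le Y$ for every decoy $i$ and every count $h$. Put $\zeta=2Y\max_i\rho_i/s_i^2$. Each decoy contributes at most $\zeta/2$ to $T$ in absolute value.

If the observed decoys are $a_1,\dots,a_l$, and at most $p$ of their completed counts differ from $\nu_i$, then their total contribution $T_{\rm dec}$ satisfies
$$T_{\rm dec}\le S_l+p\zeta.\tag{5}$$
Pending jobs account for fewer than $q$ such differences.

## B Formal statement and proof of Theorem 1

**Setting and notation.** Let $N=K+K^2$, $L=\sqrt{\log K}$ and $\rho=1/(L^2\sqrt K)$. Put $\rho_i=(1+i/K)\rho$ for $i\le K$, and $\rho_i=1/2$ for $K<i\le N$. For any lengthscale $\ell$, let
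$$\mathcal X=\big\{\ell\sqrt{2\log(1/\rho_i)}\;\mathbf e_i:\ i\le N\big\}\subset\mathbb R^N.$$
Each candidate changes one coordinate of a reference configuration.

The RBF kernel $\exp(-\|x-x'\|^2/2\ell^2)$ gives distinct candidates the covariance $\rho_i\rho_j$. The prior is therefore a one-factor prior with $s_i^2=1-\rho_i^2$.

The first $K$ points are the decoys, and we call the others *targets*. The initial points are any $q$ distinct targets. Uniformly random initial points have this form with probability tending to one.

**Theorem 4.** *Fix $q\ge2$ and a non-decreasing, non-constant $\lambda:\mathbb R\to[1,2]$. There is $c>0$ such that the following holds for all large $K$. If $K^{-1/7}\le\eta\le1/50$ and*
$$4L^2\le\beta_j\le\frac{L^2}{100\eta^2}\qquad\text{for all }j\le n,\tag{6}$$
*then the standard UCB has $\mathrm{BSR}(n)\ge cL$, under every tie-breaking rule.*

*Proof.* All $o(1)$ terms are uniform in $\eta$, $j$ and $n$.

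*Step 1: a good event.* The following hold with probability $1-o(1)$.

1. $|Z|\le\sqrt L$.
2. All decoys have $|f|\le1.5L$, some decoy has $f\ge1.4L$, and at most $\sqrt K$ decoys have $f>L$.
3. All targets have $|f|\le1.8L$, and some target has $f\ge1.7L$.
4. Every running average of the noise, at every point, has absolute value at most $3\eta L\le0.1L$.

Indeed, the maxima of $K$ and $K^2$ independent standard normals are $(\sqrt2+o(1))L$ and $(2+o(1))L$ in probability, and targets have $s_x=\sqrt3/2$. The expected number of decoys above $L$ is at most $\sqrt K/L$. Item 4 fails with probability at most $2N\sum_{l\ge1}K^{-9l/2}$.

Next, apply Lemma 1 with $\delta=1/L$, noting that $V\le5/L^4$. The constant $\gamma=\mathbb E[g\lambda(g)]$ is positive. The map $(u,s)\mapsto\mathbb E[g\lambda(u+sg)]$ is continuous at $(0,1)$, so item 1 gives $\gamma_i\ge\gamma/2$ for large $K$. Thus, with probability $1-o(1)$,
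$$S_l\le o(1)-\sum_{i\le l}d_i\quad\text{for all }l,\qquad\sum_{i\le K}d_i\ge D:=\frac{\gamma\eta^2\sqrt K}{40qL^2}.\tag{7}$$
Since $\eta^3\sqrt K\ge K^{1/14}$, we have $D\eta/L\to\infty$.

Finally, require all $q$ initial observations to lie in $[-2,-1]$. This has probability bounded below by a positive constant depending only on $q$. For large $K$, the same is true of the intersection of all these events. We work on that intersection, where we may take $Y=1.6L$ and $\zeta\le7\rho L$.

*Step 2: the estimate of $Z$ stays negative.* Run the UCB and the sweep with the same randomness. We claim that the UCB follows the sweep until all decoys are observed, and afterwards queries only decoys with $f>L$. Assume this holds before step $j$, and let $b=\sqrt{\beta_j}$. By (6), $b\ge2L$ and $b\eta\le0.1L$.

The only observed targets are initial points, each observed once, and there is at least one of them. Each contributes between $-2$ and $-1/2$ to $T$. If $l$ decoys are observed, then (5) applies with $p=q+\sqrt K$, and $p\zeta=o(1)$. By (7),
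$$T\le-\tfrac12+o(1)-\sum_{i\le l}d_i<0.\tag{8}$$
Moreover, $1\le\Pi\le1+q/3+V\le q$ and $|T|\le2q+K\zeta$. The last bound gives $\rho_i|\hat Z|=o(1)$ for every decoy.

Since $\hat Z<0$, (4) shows that an observed point has score at most
$$\max\{\bar y_{x,l_x},0\}+0.1L.\tag{9}$$

*Step 3: the case $l<K$.* By (3), an unobserved point has score
$$\rho_x\hat Z+b\sqrt{1-\rho_x^2(1-1/\Pi)}.$$
This is strictly decreasing in $\rho_x$, and is at least $1.9L$ for a decoy. By (9), observed points have score at most $1.7L$. The unique maximizer is therefore $a_{l+1}$, as in the sweep.

*Step 4: the case $l=K$.* Now (7) and (8) give $\hat Z\le-D/q\le-2b$. Unobserved targets have score at most $\hat Z/2+b\le0$. By (9), the observed targets and the decoys with $f\le L$ have score at most $1.2L$.

The best decoy has $\bar y\ge1.3L$ and $\theta\ge0.99$ in (4), so its score exceeds $1.25L$. Every maximizer is therefore a decoy with $f>L$. This completes the induction.

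All queried points have $f\le1.5L$, whereas $\max f\ge1.7L$. The regret is thus at least $0.2L$ on an event whose probability is bounded below. ∎

**The informal statement.** Take $\eta=K^{-1/7}$ and $\beta_j=25\log(Nj)$. Then (6) holds up to $n=\exp(N^{1/7})$ for large $K$. The claim for one worker follows from (1) and $\Psi_n\le\frac N2\log(1+n/\eta^2)$.

Vanishing noise is needed only for the superpolynomial horizon. For any fixed $A$, a sufficiently small fixed $\eta$ satisfies (6) up to $n=N^A$.

**The role of dimension.** The schedule of Riegler et al. grows with the ambient dimension, which is $N$ here. However, our proof uses only the Gram matrix. Place the candidates at $i/N\in[0,1]$, and extend $f$ by disjoint smooth bumps of width $1/N$. The resulting non-stationary kernel satisfies their derivative tail condition with constants of order $N$. Their schedule is then $8\log j+4\log N+O(1)$, which satisfies (6) over the same horizon.

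**Proof of Proposition 1.** Here $5L\le b\le L/(10\eta)$. Consider the variant of the Kriging Believer that may choose only points not yet started. It evaluates all of $\mathcal X$ in $N$ queries. We show that its restriction never binds, with probability $1-o(1)$.

Each new point has a fresh $g_x$ and fresh noise. Hence the sum of $\rho_xw_x(1)(\bar y_{x,1}-\rho_xZ)$ over the started decoys is a martingale in order of starting, with variance at most $V$. With probability at least $1-V$, it stays in $[-1,1]$.

Assume this and items 1–4. Removing the pending jobs and restoring the terms in $Z$ changes the sum by $o(1)$, so $|T_{\rm dec}|\le2$. The targets contribute at most $1.9L\sum_x\frac12w_x(1)\le3.8L\,\Pi$ in absolute value. Thus $\rho_x|\hat Z|\le2L$, and (3) and (4) give $|\mu|\le2L$ everywhere.

A started point has Kriging Believer score at most $2L+b\eta\le2.1L$. Any other point has score at least $-2L+b\sqrt3/2>2.3L$. ∎

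## C Formal statement and proof of Theorem 2

**Setting and notation.** Fix $n$, and put $\Psi=\max\{\Psi_n,1\}$ and $R^2=\mathbb E(\max f-\min f)^2$. Choose a set $G\subset\mathcal X$ of $M$ points and a map $[\cdot]:\mathcal X\to G$ such that
$$\mathbb E\,\omega(f)\le\eta/n^3,\qquad\text{where }\omega(f)=\sup_x|f(x)-f([x])|.$$
For a finite domain, take $G=\mathcal X$. If $\mathcal X\subset[0,1]^d$ and the Lipschitz constant of $f$ has finite mean, as in Riegler et al., one can take $\log M=O(d\log n)$ for a fixed prior and noise level.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose that the times have leakage at most $\kappa\in[0,1]$, that $n\ge8q\Psi$, and that*
$$\beta_j=\beta\ge C\big(\log M+q\log n+\kappa\Psi\log(Mn)\big).$$
*Then the standard UCB satisfies*
$$\mathrm{BSR}(n)\le9\eta\sqrt{\beta\Psi/n}+3R/n.$$

**Tools.** Let $\chi_i$ be conditionally standard normal, and let $\alpha_i\in[0,1]$ and $c_i\in\mathbb R$ be predictable. Each of the following holds with probability at least $1-e^{-u}$:
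$$\sum\alpha_i\chi_i^2\le2\sum\alpha_i+4u,\qquad2\sum c_i\chi_i\le\tfrac14\sum c_i^2+8u.\tag{10}$$
Both follow from Markov's inequality, using $\mathbb Ee^{\alpha\chi^2/4}\le e^{\alpha/2}$ and $\mathbb Ee^{c\chi/4}=e^{c^2/32}$.

We also use the self-normalized inequality of Abbasi-Yadkori (2012, Chapter 3). Let $\phi_i$ be predictable elements of a separable Hilbert space, let $\epsilon_i$ be conditionally $\mathcal N(0,\eta^2)$, and put $A=\eta^2I+\sum\phi_i\otimes\phi_i$. With probability at least $1-e^{-u}$,
$$\Big\|A^{-1/2}\sum\epsilon_i\phi_i\Big\|^2\le\eta^2\big(\log\det(A/\eta^2)+2u\big).\tag{11}$$

We first split $f$ into an element of the reproducing kernel Hilbert space $\mathcal H$ and a small remainder, in the spirit of van der Vaart and van Zanten (2008).

**Lemma 2.** *Using auxiliary randomness, we can write $f=m+h+r$ so that the event*
$$\mathcal A=\big\{\|h\|_{\mathcal H}^2+n\|r\|_\infty^2/\eta^2\le\Gamma\big\},\qquad\Gamma=C_0\Psi\log(Mn),$$
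*has probability at least $1-3n^{-2}$. Here $C_0\ge1$ is absolute.*

*Proof.* Choose $n$ points successively, each maximizing the current posterior variance. Let $h$ be the posterior mean of $f-m$ given auxiliary noisy observations at these points. Then $r$ is a centered Gaussian process independent of $h$.

The largest variance $v$ of $r$ satisfies $n\log(1+v/\eta^2)\le2\Psi$, so $v\le4\eta^2\Psi/n$. Hence $\max_Gr^2\le2v\log(2Mn^2)$, except with probability $n^{-2}$.

Since $m+h-r$ has the law of $f$, we have $\mathbb E\,\omega(r)\le\mathbb E\,\omega(f)$. Hence $\omega(r)\le\eta/n$, except with probability $n^{-2}$.

Finally, $\|h\|_{\mathcal H}^2=\sum\alpha_i\chi_i^2$, where $\alpha_i=v_i/(v_i+\eta^2)$ and the $v_i$ are the eigenvalues of the Gram matrix. As $\sum\alpha_i\le\sum\log(1+v_i/\eta^2)\le2\Psi$, inequality (10) with $u=2\log n$ completes the proof. ∎

**Lemma 3.** *Let $(x_i,y_i,\tau_i)_{i\le t}$, with $t\le n$, be jobs whose times have leakage at most $\kappa$. Suppose that each $x_i$ is a function of the earlier triples, and that $z\in\mathcal X$ is a function of all of them. Write $\mu_i,\sigma_i$ for the GP formulas on the first $i$ observations. If $u>0$ and $\beta\ge120(\kappa\Gamma+u)$, then*
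$$\mathbb P\Big(\mathcal A,\ |f(z)-\mu_t(z)|>\sqrt\beta\,\sigma_t(z)+\eta\sqrt{\Gamma/n}\Big)\le5e^{-u}.$$

*Proof.* We may assume $m=0$. The noise $\epsilon_i$ is independent of $f$, $h$ and the earlier triples, so (10) and (11) apply in the filtration that these generate. Write $r_i=r(x_i)$.

*Case $\kappa=1$.* We treat $r$ as a misspecification, as in Bogunovic and Krause (2021). With $\phi_i=k(x_i,\cdot)$ and $\phi=k(z,\cdot)$, we have $\sigma_t(z)=\eta\|A^{-1/2}\phi\|$ and
$$\mu_t(z)-h(z)=\Big\langle\phi,\ A^{-1}\Big(-\eta^2h+\sum r_i\phi_i+\sum\epsilon_i\phi_i\Big)\Big\rangle.$$
Also, $\|A^{-1/2}h\|\le\|h\|/\eta$ and $\|A^{-1/2}\sum r_i\phi_i\|^2\le\sum r_i^2$. On $\mathcal A$ and the event (11), Cauchy–Schwarz gives
$$|\mu_t(z)-h(z)|\le\big(\sqrt{2\Gamma}+\sqrt{2\Psi+2u}\big)\sigma_t(z)\le\sqrt\beta\,\sigma_t(z).$$
Adding $|r(z)|\le\eta\sqrt{\Gamma/n}$ proves the claim.

*Case $\kappa<1$.* We first show that the surrogate is accurate at the sampled points. Put
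$$e_i=f(x_i)-\mu_{i-1}(x_i),\qquad\alpha_i=\frac{\sigma_{i-1}^2(x_i)}{\sigma_{i-1}^2(x_i)+\eta^2},\qquad F=\sum(1-\alpha_i)e_i^2.$$
Then $\sum\alpha_i\le2\Psi$. The ridge regression identity (Zhdanov and Kalnishkan, 2013) states that
$$\sum(1-\alpha_i)(e_i+\epsilon_i)^2=\min_{g\in\mathcal H}\Big\{\sum(y_i-g(x_i))^2+\eta^2\|g\|_{\mathcal H}^2\Big\}.$$
Indeed, both sides equal $\eta^2\mathbf y^\top(\mathbf K+\eta^2I)^{-1}\mathbf y$. Take $g=h$ and expand. On $\mathcal A$,
$$F\le\eta^2\Gamma+\sum\alpha_i\epsilon_i^2+2\sum\epsilon_i\big(r_i-(1-\alpha_i)e_i\big).$$

By (10), except with probability $2e^{-u}$, the last two terms are at most $4\eta^2(\Psi+u)$ and $\frac12\eta^2\Gamma+\frac12F+8\eta^2u$, respectively. Thus $F\le\eta^2(3\Gamma+8\Psi+24u)$. Since $f(x_i)-\mu_i(x_i)=(1-\alpha_i)e_i-\alpha_i\epsilon_i$, it follows that
$$J:=\eta^{-2}\sum\big(f(x_i)-\mu_i(x_i)\big)^2\le2F/\eta^2+8(\Psi+u)\le30\Gamma+56u.\tag{12}$$

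Now let $\mathbb Q$ be the law of the same experiment, except that $\tau_i$ is drawn from $p(\cdot\mid x_i,y_i,\mu_i(x_i))$. Under $\mathbb Q$, the times reveal nothing about $f$ beyond the observations. The GP formulas therefore give the exact conditional law of $f$. So the event $\mathcal E=\{|f(z)-\mu_t(z)|>\sqrt\beta\,\sigma_t(z)\}$ has $\mathbb Q(\mathcal E)\le2e^{-\beta/2}$.

The density $W=d\mathbb P/d\mathbb Q$ is the product of the likelihood ratios of the $\tau_i$. Given everything drawn before $\tau_i$, the $i$-th factor has $\mathbb P$-mean at most $\exp(\kappa(f(x_i)-\mu_i(x_i))^2/\eta^2)$, by (2). Hence $\mathbb E_{\mathbb P}[We^{-\kappa J}]\le1$, and $\log W\le\kappa J+u$ except with probability $e^{-u}$. Together with (12), this yields
$$\mathbb P(\mathcal A\cap\mathcal E)\le3e^{-u}+e^{30\kappa\Gamma+57u}\,\mathbb Q(\mathcal E)\le5e^{-u}.\qquad∎$$

**Proof of Theorem 5.**

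*Step 1: the pending jobs.* Which jobs are pending may depend on their outcomes, so Lemma 3 does not apply to $\mathcal D_j$ directly. Fix $q<j\le n$ and a set $B\subset\{1,\dots,j-1\}$ of size $q-1$. Consider a modified run, with the same randomness, in which the jobs in $B$ never finish.

At least one worker remains active, so this run reaches step $j$. Its data at that step are exactly the earlier jobs outside $B$. Listed in order of starting, these jobs satisfy the hypothesis of Lemma 3. If $B$ is the true pending set at step $j$, then the modified and true runs agree up to and including the choice of $x_j$.

Apply Lemma 3 to each of the at most $n^q$ pairs $(j,B)$. Use as test points the elements of $G$ and the modified run's $x_j$, and take $u=\log(5(M+1)n^{q+2})$. The lemma's condition on $\beta$ holds if $C$ is large. Adding Lemma 2 and Markov's inequality for $\omega(f)$, we find that with probability at least $1-5n^{-2}$, we have $\omega(f)\le\eta/n$ and
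$$|f(z)-\mu_{\mathcal D_j}(z)|\le\sqrt\beta\,\sigma_{\mathcal D_j}(z)+\eta\sqrt{\Gamma/n}\qquad\text{for all }q<j\le n,\ z\in G\cup\{x_j\}.$$
Let $x^*$ maximize $f$. On this event, $U_j(x_j)\ge U_j([x^*])$ gives
$$f(x^*)-f(x_j)\le2\sqrt\beta\,\sigma_{\mathcal D_j}(x_j)+2\eta\sqrt{\Gamma/n}+\eta/n.\tag{13}$$

*Step 2: some query has small variance.* This is a determinant-counting argument of the kind used by Takeno and Iwazaki (2026). Let $v=\min_{q<j\le n}\sigma^2_{\mathcal D_j}(x_j)$ and $j_l=q+1+2ql$.

Of the $2q$ jobs $j_l,\dots,j_{l+1}-1$, at least $q$ belong to $\mathcal D_{j_{l+1}}$. Each has variance at least $v$ given $\mathcal D_{j_l}$, because variances decrease as data are added. For a positive semidefinite $\Sigma$, we have $\det(I+\Sigma)\ge1+\operatorname{tr}\Sigma$. Hence $\log\det(I+\eta^{-2}\mathbf K)$ grows by at least $\log(1+qv/\eta^2)$ from $\mathcal D_{j_l}$ to $\mathcal D_{j_{l+1}}$.

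There are at least $n/(4q)$ such blocks, and the total growth is at most $2\Psi$. So $\log(1+qv/\eta^2)\le8q\Psi/n\le1$, which gives $v\le16\eta^2\Psi/n$.

*Step 3: conclusion.* Apply (13) at the minimizing index. For large $C$, its right side is at most $9\eta\sqrt{\beta\Psi/n}$. By Cauchy–Schwarz, the exceptional event contributes at most $\sqrt5R/n$ to the expected regret. ∎

## D Formal statement and proof of Theorem 3

**Setting and notation.** An *instance of size $K$* has at most $K+q+1$ points, prior variances at most $2\eta^2$, and known prior means in $[0,\eta\sqrt K]$. Its evaluation times are exponential, with rates in $[1,2]$.

Such an instance has $\Psi_n\le\frac12(K+q+1)\log(1+2n)$ and $R=O(\eta\sqrt K)$. For fixed $q$ and $\kappa>0$, large $K$ and $n\ge K^2$, Theorem 5 provides a single $\beta$ with regret $O(\eta K\sqrt{\kappa/n}\,\log^{3/2}n)$ on all these instances with leakage at most $\kappa$.

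**Theorem 6.** *Fix $q\ge2$ and $\kappa\in(0,1]$, and put $\beta^*=\kappa K/(2000q)^2$. There are $c_0>0$ and $K_0$, depending only on $q$ and $\kappa$, such that the following holds for $K\ge K_0$, $\eta>0$ and any constant $\beta\ge0$.*

1. *If $\beta\le\beta^*$, some instance of size $K$ with leakage at most $\kappa$ has $\mathrm{BSR}(n)\ge c_0\eta$ for all $n$.*
2. *If $\beta>\beta^*$ and $n\ge K$, some instance of size $K$ with leakage $0$ has $\mathrm{BSR}(n)\ge\frac14\eta\sqrt{\beta^*K/n}$.*

*Consequently, for $n\ge K^2/c_0^2$, every constant $\beta$ has worst-case regret at least $\eta K\sqrt{\kappa/n}/(8000q)$.*

*Proof.* By scaling, assume $\eta=1$. Write $b=\sqrt\beta$.

*Part 1, small $\beta$.* Put $K'=\lceil(2000q)^2\beta/\kappa\rceil\le K$. Choose $\beta_0=\beta_0(q,\kappa)$ so that, for $\beta\ge\beta_0$, the number $K'$ is large and $b\ge500\sqrt{\log K'}$.

If $\beta<\beta_0$, take $q$ initial points with known value $b+1$, and one further point with value $Z$. Its score is always $b$, so it is never queried. Hence $\mathrm{BSR}(n)\ge\mathbb P(Z\ge\sqrt{\beta_0}+2)$.

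*Part 1, the instance for $\beta\ge\beta_0$.* Use the following one-factor prior:

- $K'$ decoys, with $\rho_i=1/\sqrt{K'}$ and $s_i=1+(K'-i)/(100K')$;
- $q$ *safe* points with known value $0.8b$, which are the initial points;
- one *target*, with value $0.8b+Z/10$.

Let $\lambda(v)=1+\frac12\sqrt\kappa\,\Phi(v)$, where $\Phi$ is the standard normal distribution function. For exponential laws with rates $\lambda,\lambda'\in[1,3/2]$,
$$D_2=-\log\big(1-(1-\lambda'/\lambda)^2\big)\le\tfrac43(\lambda-\lambda')^2.$$
The leakage is therefore at most $\kappa$.

Here $V\le1$. Consider the event on which:

- $Z\in[1/2,1]$;
- the conclusion of Lemma 1 holds with $\delta=2$;
- all decoy values and running averages have absolute value at most $Y=5\sqrt{\log K'}\le b/100$.

Given such a $Z$, the last two conditions have probabilities at least $1/2$ and $1-o(1)$. So the event has probability at least $1/15$.

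Gaussian integration by parts gives $\gamma_i=\frac12\sqrt\kappa\,s_i\,\mathbb E[\Phi'(\rho_iZ+s_ig_i)\mid Z]\ge\sqrt\kappa/8$ on this event. Since $s_i/(s_i^2+1)^2\ge1/5$,
$$\sum_{i\le K'}d_i\ge\frac{\sqrt{\kappa K'}}{640q}\ge3b.$$

We claim that the UCB follows the sweep, and afterwards queries only safe points. Assume this holds up to the current step, with $l$ decoys observed. Only decoys contribute to $T$ and $\Pi$. Lemma 1 and (5) give
$$T\le4-\sum_{i\le l}d_i,\qquad1\le\Pi\le2.$$
Also $|T|\le Y\sqrt{K'}$, so $\rho_i|\hat Z|\le Y$, and $|\mu|\le b/100$ at every decoy. By (3) and (4), the scores are as follows.

| Point | Score |
|---|---|
| unobserved decoy $a_i$ | at least $0.99b$, strictly decreasing in $i$ |
| observed decoy | at most $0.73b$ |
| safe point | $0.8b$ |
| target | at most $0.8b+(\hat Z+b)/10$ |

If $l<K'$, then $\hat Z\le4$, and the unique maximizer is $a_{l+1}$. If $l=K'$, then $\hat Z\le(4-3b)/2<-b$, and every maximizer is safe. This proves the claim.

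The target is never queried on this event, and the regret is at least $Z/10\ge1/20$. Hence $\mathrm{BSR}(n)\ge1/300$ for all $n$.

*Part 2.* Put $b^*=\sqrt{\beta^*}$, $L=\sqrt{\log K}$ and $s^2=K/n$. For large $K$, we have $b^*\ge20L$. Take $K$ independent $\mathcal N(0,s^2)$ points, which include the initial points, and one target with known value $b^*s/2$. All rates equal one.

The posterior mean at each of the $K$ points, as a function of its number of observations, is a Gaussian martingale with variance at most $s^2$. By Doob's inequality and a union bound, with probability at least $1-2/K$, all these means stay above $-2sL$ and all $K$ values are below $2sL$.

At every step $j\le n$, one of these points has at most $n/K$ observations, and so has variance at least $s^2/2$. Its score is at least $b^*s/\sqrt2-2sL>b^*s/2$. The target is therefore not queried, and the regret is at least $0.4b^*s$. Taking expectations gives $\mathrm{BSR}(n)\ge b^*s/4$. ∎
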